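# Leveraging Predictions with Optimally Few Gradients: A Fourth-Root Law for Smoothed Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient evaluations per stage are needed to exploit multi-step predictions in online convex optimization with quadratic switching costs. For condition number $\kappa$, a useful lookahead window has length of order $\sqrt\kappa$, and existing algorithms query the whole window at every stage. We introduce a deterministic algorithm, Receding Horizon Filtered Sweeps (RHFS), that needs far fewer queries. It reduces the dynamic regret of any initialization by a factor $\epsilon$, up to exponentially discounted prediction errors, with $O(\sqrt{\bar\kappa}\log(1/\epsilon))$ queries per stage. Here $\bar\kappa$ is a frequency average of the condition number. For the standard switching cost with weight comparable to the smoothness of the stage costs, $\sqrt{\bar\kappa}=\Theta(\kappa^{1/4})$. RHFS allows constraints, nonsmooth costs, arbitrary prediction errors and switching costs with memory. We prove a matching lower bound that holds even for randomized algorithms with unlimited exact lookahead. For the standard switching cost, RHFS also has the optimal order of lookahead and of the discount rate on prediction errors.

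## 1 Introduction

In smoothed online convex optimization (SOCO), an agent chooses actions $x_1,\dots,x_T$ and pays a time-varying stage cost plus a cost for changing its action. A good action depends on many future costs, so the agent plans with predictions. Optimization-based planners solve a multi-stage program at each step [5, 6]. Gradient-based planners were introduced to avoid this expense.

Li, Qu and Li [2] showed that a window of $W$ exact predictions suffices to run $W$ iterations of an offline gradient method online, at the price of about $W$ gradients per stage. This gives the algorithm RHGD and its accelerated version RHAG, which were later extended to linear control [3] and, without acceleration, to nonsmooth costs [4]. Li and Li [1] showed that the approach tolerates noisy predictions. Their algorithm RHIG discounts the $k$-step prediction error by $(1-1/(4\kappa))^{k-1}$.

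The known lower bounds [1, 2, 3] concern information. They show that order $\sqrt\kappa$ stages of lookahead are needed for each constant-factor reduction of the regret. They leave open the computational question behind this line of work: *how many gradients does it take to make use of the predictions?* The natural guess is $\sqrt\kappa$ per stage, which is both the length of the window and the iteration count of an optimal first-order method. We show that the answer is polynomially smaller.

**Our contributions.** We first give a deterministic method for a block of consecutive stages. It passes through the stages in time order and forwards each gradient to the later stages through a fixed causal filter. It halves the optimality gap in $O(\sqrt{\bar\kappa})$ passes (Theorem 1). The number $\bar\kappa$ averages over frequencies what $\kappa$ bounds at the worst frequency. In control terms, an $H_2$ norm replaces an $H_\infty$ norm.

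We then build the online algorithm RHFS from this method and bound its dynamic regret under arbitrary prediction errors (Theorem 2).

Finally, we show that the query count is optimal among all randomized algorithms, and that algorithms emulating a full-gradient method cannot attain it (Theorem 3).

The table lists the resources needed per constant-factor reduction of the regret, omitting logarithms in the earlier bounds. It assumes the switching cost $\frac\beta2\|x_t-x_{t-1}\|^2$, with $\beta$ comparable to the smoothness of the stage costs, and large $\kappa$.

| | Lookahead | Queries per stage | Noisy predictions analyzed |
|---|---|---|---|
| RHIG [1] | $\kappa$ | $\kappa$ | yes |
| RHAG [2], RHTM [3] | $\kappa^{1/2}$ | $\kappa^{1/2}$ | no |
| **RHFS** | $\kappa^{1/2}$ | $\kappa^{1/4}$ | yes |
| Lower bound | $\kappa^{1/2}$ [2] | $\kappa^{1/4}$ (**new**) | |

**Additional related work:** The exponent $1/4$ is classical for certain linear systems, where it comes from symmetric over-relaxation combined with polynomial acceleration [7]. It also appears for GMRES-accelerated ADMM on some quadratic problems [8]. These arguments use linearity. The symmetric Gauss–Seidel decomposition of [9] admits a nonquadratic term in one block, whereas we have one at every stage. Randomized coordinate methods replace a top eigenvalue by diagonal entries [10], which suggests $\bar\kappa$ when applied to a dual problem. For general finite sums, however, deterministic methods cannot match the gain from randomization [11]. Here the time ordering makes randomization unnecessary.

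Our block method is a Douglas–Rachford-type splitting [12] with a nonsymmetric step matrix, combined with the averaging of [15]. Triangular steps followed by a correction appear in [13, 14]. The new ingredients are the filter and the rate it yields. The outer loop is an overlapping Schwarz iteration, as used for constrained minimization [16] and optimal control [17]. The lower bound builds on Nesterov's chain [18] and on the splitting and hiding of that chain in [11].

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_M^2=x^\top Mx$. We write $\Pi_{\mathbb X}$ for projection and $\operatorname{prox}_{\eta r}(z)=\arg\min_{x\in\mathbb X}\{r(x)+\|x-z\|^2/(2\eta)\}$. For a matrix function $\varphi(\omega)=\sum_j\varphi_je^{\mathrm ij\omega}$ and an interval $B$ of stages, $\mathcal T_B(\varphi)=(\varphi_{t-s})_{t,s\in B}$. By Parseval's identity, $\varphi\succeq0$ pointwise implies $\mathcal T_B(\varphi)\succeq0$.

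## 2 Problem Formulation

Actions lie in a nonempty closed convex set $\mathbb X\subseteq\mathbb R^n$. The total cost is
$$C(x)=\sum_{t=1}^TF_t(x_t)+d(x),\qquad F_t=f_t+r_t .$$
The smooth setting of [1, 2] has $r_t=0$. We treat two kinds of switching cost, both known to the agent.

- The *standard cost* is $d(x)=\frac\beta2\sum_{t=1}^T\|x_t-x_{t-1}\|^2$, with $\beta>0$ and $x_0$ given. In this case we put $p=1$ and $A_0=-A_1=\sqrt\beta I$.
- A *cost with memory* $p\ge1$ is $d(x)=\frac12\sum_{t=1}^{T+p}\|\sum_{i=0}^pA_ix_{t-i}-b_t\|^2$, with arbitrary real matrices $A_i$ and vectors $b_t$. The actions outside $\{1,\dots,T\}$ are given. With a prescribed terminal state, the quadrotor problem of [1] has this form with $p=2$.

**Prediction models.** The $k$-step-ahead prediction $F_{t|t-k}=f_{t|t-k}+r_{t|t-k}$ arrives at the beginning of stage $t-k+1$. As in [1], $F_{t|s}=F_{t|0}$ for $s\le0$. Let $\delta_t(k)$ be the Lipschitz constant of $F_t-F_{t|t-k}$ on $\mathbb X$, and let $\|\delta(k)\|^2=\sum_t\delta_t(k)^2$. The errors are otherwise arbitrary. In the parametric model of [1], $F_t=f(\cdot\,;\theta_t)$ and $\nabla_xf$ is $h_\theta$-Lipschitz in $\theta$, so $\delta_t(k)\le h_\theta\|\theta_t-\theta_{t|t-k}\|$.

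**Protocols.** At stage $t$ the agent receives new predictions, makes queries, chooses $x_t$, and then gains access to $F_t$. A *query* selects one stage cost or prediction received so far. It provides one value and gradient of its $f$-part, one proximal step for its $r$-part, and one projection onto $\mathbb X$. Stage costs are accessible only through queries. As in [1, 2], computation may begin in a fixed number of warm-up stages $t\le0$, using the initial predictions.

**Performance metrics.** We count queries per stage and measure the dynamic regret $\operatorname{Reg}(\mathcal A)=C(x^{\mathcal A})-\min_{\mathbb X^T}C$.

**Assumption 1.** Every true or predicted $f$ is $\alpha$-strongly convex and $l_f$-smooth on $\mathbb X$, where $0<\alpha\le l_f$ are known. Every true or predicted $r:\mathbb R^n\to\mathbb R$ is convex.

**The average condition number.** Let $A(\omega)=\sum_jA_je^{\mathrm ij\omega}$, and define
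$$h(\omega)=\alpha I+A(\omega)^*A(\omega),\qquad G_j=\frac1{2\pi}\int_0^{2\pi}h(\omega)^{-1}e^{-\mathrm ij\omega}\,d\omega,\qquad\gamma=\|G_0\|,$$
$$L=l_f+\max_\omega\|A(\omega)\|^2,\qquad\kappa=L/\alpha,\qquad\bar\kappa=L\gamma .$$
The matrices $G_j$ are real and decay exponentially, and $1\le\bar\kappa\le\kappa$. For the standard cost, let $\lambda\in(0,1)$ solve $\lambda+1/\lambda=2+\alpha/\beta$. Then
$$G_j=\gamma\lambda^{|j|}I,\qquad\gamma=\frac{\lambda}{\beta(1-\lambda^2)}=\frac{1-\lambda}{\alpha(1+\lambda)},\qquad\bar\kappa=\frac{l_f+4\beta}{\sqrt{\alpha(\alpha+4\beta)}}.\tag{1}$$
In particular, $\bar\kappa=\Theta(\sqrt\kappa)$ whenever $l_f=O(\alpha+\beta)$.

## 3 Receding Horizon Filtered Sweeps (RHFS)

### 3.1 Preliminary: the response of the quadratic part

Put $\psi_t=f_t-\frac\alpha2\|\cdot\|^2$ and $q(x)=\frac\alpha2\|x\|^2+d(x)$, so that
$$C(x)=\sum_t(\psi_t+r_t)(x_t)+q(x).$$
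Let $H$ be the Hessian of $q$, and let $H_B$ be its principal submatrix on an interval $B$.

Away from the ends of the horizon, a gradient $g$ applied at stage $s$ moves the minimizer of $q$ by $-G_{t-s}g$ at stage $t$. The response to one stage is thus at most $\gamma$. The larger response $1/\alpha$ requires many stages to push together. A method that evaluates all gradients simultaneously must choose steps that are safe in this worst case. We instead let each stage see the effect of the earlier gradients before it is queried.

### 3.2 Filtered sweeps on a block

Set $N=\sqrt{p\bar\kappa}$ and $\eta=N/(2L)=p\gamma/(2N)$. On an interval $B$, define the block lower-triangular matrix $P$ by
$$P_{tt}=\eta I,\qquad P_{ts}=\frac{G_{t-s}}{2N}\quad(t>s),\qquad\text{and let }S=P+P^\top.\tag{2}$$

**Algorithm 1: Filtered Sweeps**

1. **Inputs:** an interval $B$, stage costs on $B$, and a feasible starting point. Actions outside $B$ stay fixed.
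2. Set both $x$ and $u$ to the starting point on $B$.
3. For $k=1,\dots,K$, where $K=\lceil480N\rceil$, let $\tau=1/(N+k)$ and do the following.
   - *Sweep.* For $t\in B$ in increasing order, compute
   $$\begin{aligned}c_t&=x_t-\textstyle\sum_{s\in B,\,s<t}P_{ts}g_s,& w_t&=(1-\tau)u_t+\tau\Pi_{\mathbb X}(c_t),\\ v_t&=\operatorname{prox}_{\eta r_t}\big(c_t-\eta\nabla\psi_t(w_t)-\eta\nabla_{x_t}q(x)\big),\quad& g_t&=(c_t-v_t)/\eta.\end{aligned}$$
   - *Average.* Set $u\leftarrow(1-\tau)u+\tau v$.
   - *Correct.* Set $x\leftarrow x-\frac12(I+P^\top H_B)^{-1}Sg$.
4. Output $u$.

A sweep makes one query per stage, and all gradients are evaluated in $\mathbb X$. The stepsize $\eta$ is $N$ times that of RHIG.

For the standard cost, the filter reduces to
$$c_t=x_t+\lambda(v_{t-1}-x_{t-1}),$$
with $c_t=x_t$ at the first stage of $B$. The matrix $Z=P^{-1}$ is bidiagonal, and the correction solves the tridiagonal system $(Z^\top+H_B)(x^+-x)=\frac12(Z+Z^\top)(v-x)$. The extra arithmetic is therefore $O(n)$ per query.

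### 3.3 Our algorithm: RHFS

Define
$$\Lambda=\sum_{i=0}^pi\|A_i\|,\qquad m=\max\{p,\lceil2\Lambda/\sqrt\alpha\rceil\},\qquad\ell=6m.$$
For the standard cost, $\ell=6\lceil2\sqrt{\beta/\alpha}\rceil=O(\sqrt\kappa)$. We use the nonempty blocks among
$$B_j=\{2jm+1,\dots,2jm+3m\}\cap\{1,\dots,T\},\qquad j\in\mathbb Z.$$
*Slot* $i$ consists of the stages $2m(i-1)+1,\dots,2mi$.

**Algorithm 2: RHFS**

1. **Inputs:** an integer $J\ge1$, the lookahead $W=J\ell$, and an initialization oracle $\phi$ that supplies $x_t(0)\in\mathbb X$ by stage $t-W$.
2. For $1\le k\le J$, *job* $(k,j)$ runs Algorithm 1 on $B_j$ from the trajectory $x(k-1)$. It uses the $(J-k+1)\ell$-step-ahead predictions as stage costs.
3. Job $(k,j)$ is executed in slot $j-2(J-k)$. The queries of each slot are spread evenly over its stages.
4. Let $u^0$ be $x(k-1)$ with the even blocks replaced by the outputs of their jobs. Define $u^1$ likewise with the odd blocks. Set $x(k)=(u^0+u^1)/2$, entry by entry as the jobs finish.
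5. At stage $t$, play $x_t(J)$.

Appendix C verifies that every input is available in time. As in RHIG, later rounds use shorter-term predictions.

## 4 General Regret Analysis

The speedup rests on the following property of the filter.

**Lemma 1.** On every interval $B$,
$$S\succeq\eta I+\frac1{4N}H_B^{-1}\qquad\text{and}\qquad P^\top H_BP\preceq18N\,S.$$

The first inequality makes the steps large enough in the flat directions of $q$. The second keeps the one-sided filter from exciting the steep directions too much.

**Theorem 1 (Convergence on a block).** Under Assumption 1, Algorithm 1 returns a feasible point whose optimality gap for the problem on $B$ is at most half that of the starting point.

The theorem holds for blocks of any length. By restarting, the offline problem can be solved to relative accuracy $\epsilon$ in $O(\sqrt{p\bar\kappa}\log(1/\epsilon))$ deterministic passes.

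**Theorem 2 (General regret bound).** Under Assumption 1, RHFS makes at most $730\sqrt{p\bar\kappa}\,J$ queries per stage, besides those of $\phi$. With $\rho=31/32$,
$$\operatorname{Reg}(\mathrm{RHFS})\le\rho^J\operatorname{Reg}(\phi)+\frac7\alpha\sum_{i=1}^J\rho^{i-1}\|\delta(i\ell)\|^2,\tag{3}$$
where $\operatorname{Reg}(\phi)$ is the regret of $x(0)$.

**The number of queries.** For the standard cost with $l_f=O(\alpha+\beta)$, the count is $O(\kappa^{1/4}J)$, while the window has length $\Theta(\kappa^{1/2}J)$. For a penalty on $p$-th differences, $h(\omega)=(\alpha+\beta|1-e^{\mathrm i\omega}|^{2p})I$. With $p$ fixed and $l_f=O(\beta)$, this gives $\bar\kappa=\Theta(\kappa^{1-1/(2p)})$. An acceleration penalty therefore needs $O(\kappa^{3/8}J)$ queries per stage.

**Impact of $\delta(k)$.** If $\|\delta(k)\|$ is non-decreasing in $k$, the second term of (3) is at most
$$\frac8{\alpha\ell}\sum_{k=\ell}^{W+\ell-1}\rho^{k/\ell}\|\delta(k)\|^2 .$$
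For the standard cost, these weights decay on the scale $\ell=O(\sqrt\kappa)$ and sum to $O(1/\alpha)$. The weights in the bound for RHIG decay on the scale $\kappa$ and sum to order $\kappa/\alpha$ for long windows.

**An example of $\phi$.** Consider the parametric model with the standard cost and uniformly bounded gradients. Assume $T>2$, and let $V_T=\sum_t\sup_{\mathbb X}|f(\cdot\,;\theta_t)-f(\cdot\,;\theta_{t-1})|\in[1,T]$ be known. Write $\mathcal E_k=h_\theta^2\sum_t\|\theta_t-\theta_{t|t-k}\|^2$. By [1, Theorem 2], restarted online gradient descent satisfies
$$\operatorname{Reg}(\phi)\le C_1\sqrt{V_TT}\log\big(1+\sqrt{T/V_T}\big)+\mathcal E_W/\alpha,$$
where $C_1$ depends only on $\alpha$, $\beta$ and the gradient bound. It uses one query per stage, and (3) gives
$$\operatorname{Reg}(\mathrm{RHFS})\le\rho^JC_1\sqrt{V_TT}\log\big(1+\sqrt{T/V_T}\big)+\frac8\alpha\sum_{i=1}^J\rho^{i-1}\mathcal E_{i\ell}.$$

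## 5 Fundamental Limits

In this section $\mathbb X$ is the whole space, and all given actions and offsets $b_t$ are zero. We write $\operatorname{Reg}(0)$ for the regret of the zero initialization.

As usual, oracle lower bounds require high dimension. To *replicate* a problem is to replace each $A_i$ by $A_i\otimes I$. This leaves $L$ and $\gamma$ unchanged, and for the standard cost it only increases $n$. Put
$$\kappa_0=\begin{cases}\gamma\max\{l_f-\alpha,\,4\beta\}&\text{for the standard cost,}\\ \gamma(l_f-\alpha)&\text{for a cost with memory.}\end{cases}$$

**Theorem 3 (Lower bound on queries).** Fix $\alpha$, $l_f$, a switching cost with $\kappa_0>0$, and an integer $Q\ge1$. Let all predictions be exact. For every sufficiently large $T$, the following hold after sufficient replication.

(a) For every randomized algorithm making at most $QT$ queries in total, some instance satisfying Assumption 1 has
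$$\mathbb E\operatorname{Reg}(\mathcal A)\ge\tfrac1{16}\exp\big(-56Q/\sqrt{\kappa_0}\big)\operatorname{Reg}(0)>0.$$
If $l_f>\alpha$, the bound with $\gamma(l_f-\alpha)$ in place of $\kappa_0$ holds for an instance with all $r_t=0$.

(b) Consider the standard cost with $l_f>\alpha$. Suppose the algorithm uses $Q$ batches of at most $T$ queries, and chooses each batch before seeing any of its answers. Then some instance with all $r_t=0$ has
$$\mathbb E\operatorname{Reg}(\mathcal A)\ge\tfrac1{16}\exp\big(-16Q/\sqrt{l_f/\alpha-1}\big)\operatorname{Reg}(0)>0.$$

With exact predictions and zero initialization, RHGD, RHAG and RHIG reproduce $W$ batches of an offline method. When $l_f=\Theta(\beta)\gg\alpha$, part (b) shows that no choice of that offline method can beat the order $\sqrt\kappa$.

**Corollary 1 (Optimal query complexity).** Consider the standard cost with $\bar\kappa\ge2$, or a cost with fixed memory $p$ and $l_f-\alpha\ge L/4$. Let $0<\epsilon\le1/256$. With exact predictions, the smallest per-stage budget that guarantees $\mathbb E\operatorname{Reg}(\mathcal A)\le\epsilon\operatorname{Reg}(\phi)$ for all instances, horizons, replications and initializations is
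$$\Theta\big(\sqrt{\bar\kappa}\,\log(1/\epsilon)\big).$$

*Proof.* Theorem 2 gives the upper bound. In both cases $\kappa_0\ge\bar\kappa/4$. For the standard cost this follows from $\kappa_0\ge\gamma(L-\alpha)/2\ge(\bar\kappa-1)/2$. A budget of $Q$ per stage, including warm-up, permits at most $2QT$ queries for large $T$. Now apply Theorem 3(a). ∎

By (1), for fixed $l_f\gg\alpha$ the complexity falls from order $(l_f/\alpha)^{1/2}$ to order $(l_f/\alpha)^{1/4}$ as $\beta$ grows from $\alpha$ to $l_f$. In this range, a larger switching cost calls for a longer lookahead but fewer gradients.

The next result shows that the saving in queries does not worsen the order of the other resources. It is a variant of the information lower bounds in [1, 2], normalized for comparison with (3).

**Proposition 1 (Lookahead and prediction errors).** Consider the standard cost, $k\ge1$ and sufficiently large $T$. For every randomized online algorithm, with any number of queries, there is an instance with $\delta(j)=0$ for all $j\le k$ and
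$$\mathbb E\operatorname{Reg}(\mathcal A)\ge\frac{\lambda^{2k}}8\max\Big\{\operatorname{Reg}(0),\ \frac1\alpha\sup_j\|\delta(j)\|^2\Big\}>0.$$

When $\beta\ge\alpha$, we have $\lambda\ge e^{-\sqrt{\alpha/\beta}}$ and $\ell\le18\sqrt{\beta/\alpha}$, so $\lambda^{2k}\ge e^{-36k/\ell}$. Both the scale $\ell$ and the factor $1/\alpha$ in (3) are then optimal up to absolute constants.

## 6 Conclusion

The number of queries needed to exploit predictions in SOCO is governed by the average condition number $\bar\kappa$. A deterministic algorithm attains this number and remains robust to prediction errors.

The analysis requires quadratic, time-invariant switching costs, whereas [1] allows any smooth convex switching cost. We have not optimized the numerical constants or tested the method experimentally. The sharp dependence on the memory $p$ remains open. So does the exact complexity when $l_f\ll L$, outside the case of the standard cost with nonsmooth terms.

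## References

[1] Y. Li and N. Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. NeurIPS, 2020. arXiv:2011.12539.

[2] Y. Li, G. Qu and N. Li. Online optimization with predictions and switching costs: fast algorithms and the fundamental limit. arXiv:1801.07780.

[3] Y. Li, X. Chen and N. Li. Online optimal control with linear dynamics and predictions: algorithms and regret analysis. NeurIPS, 2019. arXiv:1906.11378.

[4] S. Senapati, A. Shenai and K. Rajawat. Proximal algorithms for smoothed online convex optimization with predictions. arXiv:2212.04459.

[5] N. Chen, A. Agarwal, A. Wierman, S. Barman and L. Andrew. Online convex optimization using predictions. SIGMETRICS, 2015.

[6] Y. Lin, Y. Hu, G. Qu, T. Li and A. Wierman. Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity. arXiv:2210.12312.

[7] O. Axelsson. A generalized SSOR method. BIT, 1972.

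[8] R. Y. Zhang and J. K. White. GMRES-accelerated ADMM for quadratic objectives. arXiv:1601.06200.

[9] X. Li, D. Sun and K.-C. Toh. A block symmetric Gauss–Seidel decomposition theorem for convex composite quadratic programming and its applications. arXiv:1703.06629.

[10] Q. Lin, Z. Lu and L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. SIAM J. Optim., 2015.

[11] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[12] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.

[13] B. He, M. Tao and X. Yuan. Alternating direction method with Gaussian back substitution for separable convex programming. SIAM J. Optim., 2012.

[14] P. Latafat and P. Patrinos. Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators. Comput. Optim. Appl., 2017.

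[15] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim., 2006.

[16] L. Badea, X.-C. Tai and J. Wang. Convergence rate analysis of a multiplicative Schwarz method for variational inequalities. SIAM J. Numer. Anal., 2003.

[17] S. Na, S. Shin, M. Anitescu and V. M. Zavala. On the convergence of overlapping Schwarz decomposition for nonlinear optimal control. IEEE Trans. Autom. Control, 2022.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] M. Rosenblum. Vectorial Toeplitz operators and the Fejér–Riesz theorem. J. Math. Anal. Appl., 1968.

# Appendices

Appendix A proves Lemma 1. Appendices B, C and D prove Theorems 1, 2 and 3, and Appendix E proves Proposition 1.

## A Proof of Lemma 1

### A.1 A supportive lemma

**Lemma 2.** (i) For every interval $B$, we have $\alpha I\preceq H_B\preceq\mathcal T_B(h)$ and $H_B^{-1}\preceq2\mathcal T_B(h^{-1})$.

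(ii) As $\min(t,T-t)\to\infty$, the difference between the $t$-th block column of $H^{-1}$ and $(G_{s-t})_{s=1}^T$ tends to zero in norm.

*Proof.* (i) For a finitely supported sequence $e$ on $\mathbb Z$, let
$$\mathcal Q(e)=\alpha\|e\|^2+\sum_{t\in\mathbb Z}\Big\|\sum_iA_ie_{t-i}\Big\|^2.$$
This is the quadratic form with symbol $h$. If $e$ is supported on $B$, then $e^\top H_Be=\mathcal Q(e)$, with one exception. For the standard cost with $T\in B$, the term $\beta\|e_T\|^2$ is absent from $e^\top H_Be$. This proves the first claim.

Every $e$ on $B$ has an extension $\bar e$ with $\mathcal Q(\bar e)\le2e^\top H_Be$. In the exceptional case, reflect $e$ about $T+\frac12$ and then extend by zero. Otherwise, extend by zero directly. For $y$ supported on $B$, Cauchy–Schwarz in the frequency domain gives
$$\langle y,e\rangle^2\le\big(y^\top\mathcal T_B(h^{-1})y\big)\,\mathcal Q(\bar e).$$
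Taking $e=H_B^{-1}y$ proves the second claim.

(ii) Convolution with the coefficients of $h$ maps $(G_{s-t})_{s\in\mathbb Z}$ to the $t$-th block unit vector. The rows of $H$ agree with this convolution except within $p$ stages of the two ends. The residual in those rows tends to zero because $G_j\to0$. Now use $\|H^{-1}\|\le1/\alpha$. ∎

### A.2 Proof of Lemma 1

Identify $\omega$ with $\zeta=e^{\mathrm i\omega}$, and define
$$\Gamma(\zeta)=\tfrac12G_0+\sum_{j\ge1}G_j\zeta^j,\qquad\mathsf p(\zeta)=\frac{\Gamma(\zeta)+p\gamma I-\frac12G_0}{2N}.$$
Both functions are analytic on a neighborhood of the closed unit disc, and $P=\mathcal T_B(\mathsf p)$. On the circle, $\Gamma+\Gamma^*=h^{-1}$. Since $G_0\preceq p\gamma I$,
$$\mathsf p+\mathsf p^*\succeq\eta I+\frac1{2N}h^{-1}.\tag{4}$$
Applying $\mathcal T_B$ and Lemma 2(i) proves the first inequality. We prove the second in three steps.

*Step 1: a polynomial of degree at most $p$.* We use the matrix Fejér–Riesz theorem [19]: a matrix trigonometric polynomial of degree at most $p$ that is positive definite on the circle equals $aa^*$, where $a(\zeta)$ is a matrix polynomial of degree at most $p$ that is invertible on the closed disc.

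Write $h=aa^*$. On the circle,
$$\Gamma a=(a^{-1})^*-\Gamma^*a .$$
The left side has no negative Fourier modes, and the right side has none above $p$. Hence $\Gamma a$ is a polynomial of degree at most $p$.

*Step 2: a bound on the polynomial.* For $|\zeta|<1$,
$$\Gamma(\zeta)=\frac1{4\pi}\int_0^{2\pi}\frac{e^{\mathrm i\omega}+\zeta}{e^{\mathrm i\omega}-\zeta}\,h(\omega)^{-1}d\omega .$$
Testing against two unit vectors and using Cauchy–Schwarz gives $\|\Gamma(\zeta)\|\le\frac\gamma2\frac{1+|\zeta|}{1-|\zeta|}$. Also $\|a(\zeta)\|\le\sqrt L$ by the maximum principle. On the circle $|\zeta|=p/(p+1)$, we therefore have $\|\Gamma a\|\le(p+\frac12)\gamma\sqrt L$.

By Step 1, $\zeta^{-p}\Gamma a$ extends analytically to the exterior of this circle, including infinity. The maximum principle then gives, on $|\zeta|=1$,
$$\|\Gamma a\|\le(1+1/p)^p(p+\tfrac12)\gamma\sqrt L\le5p\gamma\sqrt L.$$
Consequently $\|\mathsf pa\|\le3p\gamma\sqrt L/N$. Using $N^2=p\gamma L$ and (4),
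$$\mathsf p\,h\,\mathsf p^*\preceq9p\gamma I=18N\eta I\preceq18N(\mathsf p+\mathsf p^*).\tag{5}$$

*Step 3: restriction to $B$.* By harmonicity, $\mathsf p+\mathsf p^*\succeq\eta I$ throughout the disc. So $\mathsf z=\mathsf p^{-1}$ is analytic there, and $Z:=\mathcal T_B(\mathsf z)$ equals $P^{-1}$ because both matrices are lower triangular.

Multiplying (5) by $\mathsf z$ on the left and $\mathsf z^*$ on the right gives $h\preceq18N(\mathsf z+\mathsf z^*)$. Thus $H_B\preceq18N(Z+Z^\top)$. Multiplying by $P^\top$ on the left and $P$ on the right completes the proof. ∎

## B Proof of Theorem 1

Write $H$ for $H_B$. The matrix $I+P^\top H=(H^{-1}+P^\top)H$ is invertible, since $H^{-1}+P^\top$ has positive definite symmetric part. The iterates $u$, $v$ and $w$ are feasible by construction.

Let $x^*$ solve the problem on $B$. Put $y^*=-\nabla q(x^*)$, $\psi=\sum_{t\in B}\psi_t$ and $r=\sum_{t\in B}r_t$. For feasible $u$, define
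$$\mathcal D(u)=(\psi+r)(u)-(\psi+r)(x^*)-\langle y^*,u-x^*\rangle.$$
Optimality gives $\mathcal D(u)\ge0$. The optimality gap of $u$ equals $\mathcal D(u)+\frac12\|u-x^*\|_H^2$. Let $\Delta$ be the initial gap, and define the potential
$$E(x)=\|(I+P^\top H)(x-x^*)\|_{S^{-1}}^2 .$$

*Step 1: an identity for one sweep.* Let $e=x-x^*$ and $y=g-\nabla q(x)$. The sweep gives $v=x-Pg$, and $y-y^*=g-He$. Hence
$$\langle y-y^*,v-x^*\rangle=\langle g-He,\,e-Pg\rangle=\langle(I+P^\top H)e,g\rangle-\|e\|_H^2-\tfrac12\|g\|_S^2 .$$
The correction gives
$$E(x^+)-E(x)=-\langle(I+P^\top H)e,g\rangle+\tfrac14\|g\|_S^2.$$
Adding the two equations,
$$E(x^+)-E(x)+\langle y-y^*,v-x^*\rangle=-\|e\|_H^2-\tfrac14\|g\|_S^2 .\tag{6}$$

*Step 2: the stage costs.* The optimality condition of the proximal step gives
$$r(v)\le r(x^*)+\langle y-\nabla\psi(w),v-x^*\rangle.$$
Since $v_t\in\mathbb X$, we have $\|u_t^+-w_t\|=\tau\|v_t-\Pi_{\mathbb X}c_t\|\le\tau\eta\|g_t\|$. Smoothness and convexity of $\psi$ give
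$$\begin{aligned}\psi(u^+)&\le\psi(w)+\langle\nabla\psi(w),u^+-w\rangle+\tfrac L2\tau^2\eta^2\|g\|^2\\&\le(1-\tau)\psi(u)+\tau\big[\psi(x^*)+\langle\nabla\psi(w),v-x^*\rangle\big]+\tfrac L2\tau^2\eta^2\|g\|^2 .\end{aligned}$$
Combining these bounds with $r(u^+)\le(1-\tau)r(u)+\tau r(v)$ and dividing by $\tau$,
$$\tfrac1\tau\mathcal D(u^+)-\big(\tfrac1\tau-1\big)\mathcal D(u)\le\langle y-y^*,v-x^*\rangle+\tfrac L2\tau\eta^2\|g\|^2.\tag{7}$$
Since $\tau\le1/N$ and $\eta=N/(2L)$, the last term is at most $\frac\eta4\|g\|^2$. By Lemma 1, this is at most $\frac14\|g\|_S^2$.

*Step 3: summation.* Use superscripts for iterations, so that sweep $k$ starts from $x^{k-1}$ and produces $v^k$ and $g^k$. Lemma 1 gives $\|e\|_{S^{-1}}\le2\sqrt N\|e\|_H$ and $\|P^\top He\|_{S^{-1}}\le\sqrt{18N}\|e\|_H$ for every $e$. Thus $E(x^0)\le40N\|e^0\|_H^2$. Summing (6) and (7) over the sweeps gives
$$(N+K)\mathcal D(u^K)+E(x^K)+\sum_{k=0}^{K-1}\|e^k\|_H^2\le N\mathcal D(u^0)+E(x^0)\le Y:=80N\Delta.\tag{8}$$

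*Step 4: the quadratic part of the gap.* The averaging rule implies
$$(N+K)(u^K-x^*)=Ne^0+\sum_{k=0}^{K-1}e^k-P\bar g,\qquad\bar g=\sum_{k=1}^Kg^k.$$
The corrections telescope to $\frac12S\bar g=(I+P^\top H)(e^0-e^K)$. By (8), $\|\bar g\|_S\le4\sqrt Y$, and Lemma 1 gives $\|P\bar g\|_H\le17\sqrt{NY}$. Moreover, $\|Ne^0\|_H\le\sqrt{NY}$ and $\|\sum_ke^k\|_H\le\sqrt{KY}$. Therefore
$$\|u^K-x^*\|_H\le\frac{\sqrt{KY}+18\sqrt{NY}}K .$$
Together with (8) and $K\ge480N$, this bounds the final gap by
$$\frac{2Y}K+\frac{324NY}{K^2}\le\frac{3Y}K\le\frac\Delta2.\qquad∎$$

## C Proof of Theorem 2

### C.1 The schedule

Job $(k,j)$ needs $x_t(k-1)$ only for $t\le2jm+3m+p\le2jm+4m$. These entries are assembled from $x_t(0)$ and from jobs $(k',j')$ with $k'<k$ and $j'\le j+1$. All such jobs belong to earlier slots.

Let $i=J-k+1$. The job starts at stage $t_0=2m(j-2i+1)+1$. For $t\le2jm+4m$,
$$t-t_0+1\le(4i+2)m\le i\ell\le W.$$
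Thus $F_{t|t-i\ell}$ and $x_t(0)$ are available at the beginning of stage $t_0$. Job $(J,j)$ ends at stage $2jm$, before any action in $B_j$ is played. No job starts before stage $1-W$.

A slot has $2m$ stages and at most $J$ jobs, each with at most $3mK$ queries. This gives at most $\lceil3JK/2\rceil\le730NJ$ queries per stage.

### C.2 One round

Let $x^*$ minimize $C$, and put $R(x)=C(x)-C(x^*)$. Consider a round from $x$ to $x^+$ that uses $k$-step-ahead predictions, and write $\delta=\|\delta(k)\|$. We show that
$$R(x^+)\le\tfrac{31}{32}R(x)+7\delta^2/\alpha.\tag{9}$$
Iterating (9) over the $J$ rounds proves (3).

*Step 1: progress on each parity.* Let $\hat C$ be the predicted total cost. For $b\in\{0,1\}$, let $\Delta_b$ be the largest decrease of $\hat C$ obtainable from $x$ by feasible changes on the blocks of parity $b$.

Blocks of equal parity are separated by $m\ge p$ stages, so they share no switching term. Theorem 1 therefore gives $\hat C(u^b)\le\hat C(x)-\Delta_b/2$. Strong convexity about the minimizer on these blocks gives $\|u^b-x\|\le(1+\sqrt2)\sqrt{\Delta_b/\alpha}$. Since $C-\hat C$ is $\delta$-Lipschitz,
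$$C(u^b)\le C(x)-\frac{\Delta_b}2+(1+\sqrt2)\,\delta\sqrt{\frac{\Delta_b}\alpha}\le C(x)-\frac{\Delta_b}4+\frac{6\delta^2}\alpha.$$
By convexity,
$$R(x^+)\le R(x)-\frac{\Delta_0+\Delta_1}8+\frac{6\delta^2}\alpha.\tag{10}$$

*Step 2: a partition of unity.* Let $\chi^0$ be $4m$-periodic, with
$$\chi^0_t=\max\{0,\min(t/m,\,1,\,3-t/m)\}\qquad(0\le t\le4m).$$
Let $\chi^1=1-\chi^0$. Each $\chi^b$ is $1/m$-Lipschitz and, within the horizon, vanishes outside the blocks of parity $b$.

Put $v=x^*-x$, extended by zero, and write $(Av)_t=\sum_iA_iv_{t-i}$ for the indices $t$ that occur in $d$. Then
$$(A(\chi^bv))_t=\chi^b_t(Av)_t+\sum_i(\chi^b_{t-i}-\chi^b_t)A_iv_{t-i}.$$
By Young's convolution inequality, the last sum has norm at most $\Lambda\|v\|/m$ as a sequence in $t$. Since $(\chi^0)^2+(\chi^1)^2\le1$ and $4\Lambda^2/m^2\le\alpha$,
$$\sum_b\|\chi^bv\|_H^2\le\alpha\|v\|^2+2\|Av\|^2+\frac{4\Lambda^2}{m^2}\|v\|^2\le2\|v\|_H^2.\tag{11}$$

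*Step 3: a lower bound on $\Delta_0+\Delta_1$.* The points $z^b=x+\frac14\chi^bv$ are feasible. Apply convexity to each $\psi_t+r_t$, expand $q$ exactly, and use (11):
$$\sum_b[C(z^b)-C(x)]\le-\frac{R(x)}4-\frac{\|v\|_H^2}8+\frac1{32}\sum_b\|\chi^bv\|_H^2\le-\frac{R(x)}4-\frac{\alpha\|v\|^2}{16}.$$
Replacing $C$ by $\hat C$ changes the left side by at most $\frac14\sum_t\delta_t(k)\|v_t\|\le\delta\|v\|/4$. Hence
$$\Delta_0+\Delta_1\ge\frac{R(x)}4+\frac{\alpha\|v\|^2}{16}-\frac{\delta\|v\|}4\ge\frac{R(x)}4-\frac{\delta^2}{4\alpha}.$$
Substituting into (10) proves (9). ∎

## D Proof of Theorem 3

We hide an independent chain of coordinates at each stage, or at each pair of stages. A query uncovers at most one more coordinate of one chain.

### D.1 A chain

**Lemma 3.** Let $\mu,s>0$ and let $j\ge1$ be an integer. On $\mathbb R^{n'}$, consider
$$\Psi(u)=\frac\mu2\|u\|^2+\frac s2\sum_{i<n'}(u_i-u_{i+1})_+^2-u_1,$$
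where any of the terms $(\cdot)_+^2$ may be replaced by $(\cdot)^2$. For sufficiently large $n'$, the minimizer $u^*$ is positive and
$$\frac\mu2\sum_{i>j}(u_i^*)^2>\frac12e^{-2j\sqrt{\mu/s}}\,\big(\Psi(0)-\Psi(u^*)\big).$$

*Proof.* Let $\nu\in(0,1)$ solve $\nu+1/\nu=2+\mu/s$, so that $\nu\ge e^{-\sqrt{\mu/s}}$. The sequence
$$u_i^*=\frac{(1-\nu)(\nu^{i-1}+\nu^{2n'-i})}{\mu(1-\nu^{2n'})}$$
is positive and decreasing, and it satisfies the optimality equations for $i\ge2$. It also satisfies the sum of all the equations, $\mu\sum_iu_i^*=1$. It is therefore the minimizer, and $\Psi(0)-\Psi(u^*)=u_1^*/2$. As $n'\to\infty$, the ratio $\mu\sum_{i>j}(u_i^*)^2/u_1^*$ tends to $\nu^{2j}/(1+\nu)>\nu^{2j}/2$. ∎

### D.2 The instances

The parameters $D,\varepsilon,R$ are fixed in Section D.3, and $M$ is chosen last. Split the coordinates of $\mathbb R^{DM}$ into $D$ groups of size $M$. Draw independent indices $I_1,\dots,I_D$, with $I_i$ uniform in group $i$, and write $z[i]=z_{I_i}$. For $b\in\{0,1\}$, define
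$$\mathcal K_b=\big\{z:\ \|z\|\le R,\ \ z[i]-z[i+1]\le2\varepsilon\ \text{ for all }i<D\text{ with }i\equiv b\ (\mathrm{mod}\ 2)\big\}.$$
The linear constraints of one parity involve disjoint pairs of coordinates. Projection onto them does not increase the norm, since they hold at $0$. So for $\|z\|\le R$,
$$\operatorname{dist}^2(z,\mathcal K_b)=\tfrac12\sum_{i\equiv b}(z[i]-z[i+1]-2\varepsilon)_+^2.\tag{12}$$

A *unit* is one stage in Case A below, and two consecutive stages in Case B. For large $T$, choose at least $T/3$ disjoint units, all far from both ends of the horizon. Each unit has its own independent indices and its own summand $\mathbb R^n\otimes\mathbb R^{DM}$ of the replicated action space.

Let $\xi$ be a unit eigenvector of $G_0$ with eigenvalue $\gamma$. For a given unit, let $V$ select its summand and then apply $\xi^\top\otimes I$. Unless specified otherwise, $f_t=\frac\alpha2\|\cdot\|^2$ and $r_t=0$.

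*Case A (any switching cost, $l_f>\alpha$).* Put $s=(l_f-\alpha)/4$ and $\mu=1/\gamma$. At the unit $\{t\}$, let
$$f_t(x)=\tfrac\alpha2\|x\|^2+s\operatorname{dist}^2(Vx,\mathcal K_0)+s\operatorname{dist}^2(Vx,\mathcal K_1)-(Vx)[1].$$
A squared distance to a convex set is convex and $2$-smooth, so Assumption 1 holds.

*Case B (standard cost, replicated from $n=1$).* Put $s=\beta$ and $\mu=1/(\gamma(1+\lambda))$. At the unit $\{t,t+1\}$, let
$$r_t(x)=s\operatorname{dist}^2(Vx,\mathcal K_1),\qquad r_{t+1}(x)=s\operatorname{dist}^2(Vx,\mathcal K_0)-(Vx)[1].$$

We have $\mu/s=4/(\gamma(l_f-\alpha))$ in Case A and $\mu/s\le4/(4\beta\gamma)$ in Case B. For part (a), it therefore suffices to prove in each case that
$$\mathbb E\operatorname{Reg}(\mathcal A)\ge\tfrac1{16}e^{-28Q\sqrt{\mu/s}}\operatorname{Reg}(0)>0.\tag{13}$$

### D.3 Undiscovered coordinates cause regret

The total cost separates over the summands. For one unit, let $\zeta=Vx_t$ in Case A and $\zeta=(z,z')=(Vx_t,Vx_{t+1})$ in Case B. Let $U(\zeta)$ be the minimum cost on its summand given $\zeta$. Then
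$$\operatorname{Reg}(\mathcal A)\ge\sum_{\rm units}[U(\zeta)-\min U],\qquad\operatorname{Reg}(0)=\sum_{\rm units}[U(0)-\min U].\tag{14}$$

The function $U$ consists of the distance and linear terms above, plus $\frac12\zeta^\top(\Sigma^{-1}\otimes I)\zeta$. Here $\Sigma$ has entries $\xi^\top(H^{-1})_{tt'}\xi$ for $t,t'$ in the unit, where $H$ is the Hessian before replication. By Lemma 2(ii), $\Sigma$ tends to a limit $\Sigma_\infty$ as the unit moves away from the ends. In Case A, $\Sigma_\infty^{-1}=\mu$. In Case B, (1) gives
$$\Sigma_\infty^{-1}=\frac1\gamma\begin{pmatrix}1&\lambda\\\lambda&1\end{pmatrix}^{-1}=\mu I+\beta\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

For the moment, replace the squared distances everywhere by the right side of (12). The minimizer of $U$ is then supported on the hidden coordinates. The restriction of $U$ to these coordinates does not depend on $M$ or on the indices. At $(\varepsilon,\Sigma)=(0,\Sigma_\infty)$, this restriction is the function $\Psi$ of Lemma 3. In Case B, its $2D$ variables are ordered as
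$$z'[1],\ z[1],\ z[2],\ z'[2],\ z'[3],\ z[3],\ \dots$$

Put $j=6Q+1$. Fix $D$ large enough for Lemma 3 to apply with $2j$ in place of $j$, and let $\bar\Delta=2(\Psi(0)-\min\Psi)>0$. The minimizer $\zeta^*$ of $U$, its minimum value and $\mu':=\lambda_{\min}(\Sigma^{-1})$ depend continuously on $(\varepsilon,\Sigma)$. We can thus fix $\varepsilon>0$ and a bounded neighborhood of $\Sigma_\infty$ on which $\zeta^*$ is bounded and
$$0<U(0)-\min U\le\bar\Delta,\qquad\frac{\mu'}2\sum_{a}(\zeta^*_a-\varepsilon)_+^2\ge\frac14e^{-4j\sqrt{\mu/s}}\bar\Delta .$$
The sum runs over the hidden coordinates in groups $i>j$. Place all units far enough from the ends that $\Sigma$ lies in this neighborhood.

Now fix $R$ larger than the norms of all these minimizers. By (12), restoring the true distances changes neither $U(0)$ nor $U$ near $\zeta^*$. By convexity, it leaves the minimizer unchanged.

Let $\tilde\zeta$ be the projection of $\zeta$ onto the ball of radius $R$. Call the unit *unsolved* if all hidden coordinates of $\tilde\zeta$ in groups $i>j$ have magnitude at most $\varepsilon$. For an unsolved unit, strong convexity gives
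$$U(\zeta)-\min U\ge\frac{\mu'}2\|\tilde\zeta-\zeta^*\|^2\ge\frac14e^{-4j\sqrt{\mu/s}}\bar\Delta.\tag{15}$$

### D.4 Proof of part (a)

Fix the random seed of the algorithm, and reveal $I_1$ of every unit for free. A query to a unit can then be answered from the projections of one point onto $\mathcal K_0$ and $\mathcal K_1$. For gradients and values this is immediate. For proximal steps, the linear term shifts the query point by a known vector, and
$$\operatorname{prox}_{\eta s\operatorname{dist}^2(\cdot,\mathcal K)}(z)=z+\frac{2\eta s}{1+2\eta s}(\Pi_{\mathcal K}z-z).$$

Consider a simulated run in which the $k$-th query to a unit is answered using sets $\mathcal K_b^k\supseteq\mathcal K_b$. These sets keep the ball and only the linear constraints with $i\le k$. If the algorithm is undefined on a simulated history, let it stop and output zero.

In this run, the $k$-th query point of a unit depends on that unit's indices only through $I_1,\dots,I_k$. Its projection $w$ onto $\mathcal K_b^k$ may also depend on $I_{k+1}$, but only if $k\equiv b$. Hence $w$ is independent of $(I_i,I_{i+1})$ for every omitted constraint, that is, for every $i>k$ with $i\equiv b$.

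At most $R^2/\varepsilon^2$ coordinates of $w$ exceed $\varepsilon$ in magnitude. So $w$ violates a given omitted constraint with probability at most $2R^2/(\varepsilon^2M)$. If it violates none, it lies in $\mathcal K_b$ and equals the true projection.

Similarly, consider the event that a unit receives at most $6Q$ queries in the simulated run. This event, and the output on it, depend on that unit's indices only through $I_1,\dots,I_j$. The probability that the event occurs and the unit fails to be unsolved is therefore at most $DR^2/(\varepsilon^2M)$.

There are $O(TD^2)$ bad events in total, independently of $M$. For large $M$, none of them occurs with probability at least $1/2$. In that case the true and simulated runs coincide, by induction on the queries, and every unit with at most $6Q$ queries is unsolved.

At most $T/6$ units receive more than $6Q$ queries, so at least half of the units are then unsolved. Since $4j\le28Q$, (14) and (15) give (13) on average over the indices and the seed. The value $\operatorname{Reg}(0)$ does not depend on the indices, so (13) holds for some fixed choice of them. ∎

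### D.5 Proof of part (b)

Use one set of indices and the same function $f$ from Case A, with $V=I$, at every stage. Apply Section D.3 with $U=f$, $\mu=\alpha$ and $j=Q+1$. In the simulated run, answer the whole $k$-th batch using $\mathcal K_b^k$.

The argument of Section D.4 shows that, with probability at least $1/2$, (15) holds for all $T$ actions. The constant trajectory at the minimizer of $f$ has switching cost at most $\beta R^2/2$. On this event,
$$\operatorname{Reg}(\mathcal A)\ge\frac T4e^{-4j\sqrt{\mu/s}}\bar\Delta-\frac{\beta R^2}2\ge\frac T8e^{-4j\sqrt{\mu/s}}\bar\Delta$$
for large $T$. For such $T$ we also have $0<\operatorname{Reg}(0)\le T\bar\Delta$. Finally, $4j\sqrt{\mu/s}\le16Q/\sqrt{l_f/\alpha-1}$. ∎

## E Proof of Proposition 1

It suffices to take $n=1$. Let $t_0=\lfloor T/2\rfloor$. Set $\theta_t=\lambda^{t-t_0-k}$ for $t_0+k\le t\le T$, and $\theta_t=0$ otherwise. Draw a uniform sign $\sigma$, and let $F_t(x)=\frac\alpha2x^2-\sigma\theta_tx$.

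Predictions received up to stage $t_0$ equal $\frac\alpha2x^2$, and all later predictions are exact. Then $\delta(j)=0$ for $j\le k$, and $\|\delta(j)\|\le\|\theta\|$ for all $j$. Also $\operatorname{Reg}(0)=\frac12\theta^\top H^{-1}\theta\le\|\theta\|^2/(2\alpha)$.

The optimum is $x^*=\sigma H^{-1}\theta$, and the action $x_{t_0}$ is independent of $\sigma$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{Reg}(\mathcal A)=\tfrac12\mathbb E\|x-x^*\|_H^2\ge\frac{\mathbb E(x_{t_0}-x^*_{t_0})^2}{2(H^{-1})_{t_0t_0}}\ge\frac{(H^{-1}\theta)_{t_0}^2}{2(H^{-1})_{t_0t_0}}.$$
By Lemma 2(ii) and (1), as $T\to\infty$ the right side divided by $\|\theta\|^2$ tends to
$$\frac{\gamma\lambda^{2k}}{2(1-\lambda^2)}=\frac{\lambda^{2k}}{2\alpha(1+\lambda)^2}>\frac{\lambda^{2k}}{8\alpha}.$$
For large $T$, one of the two signs therefore gives the required instance. ∎
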